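# Competitive location and pricing beyond the line: one price against two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms open facilities and set prices one after the other, and customers then minimize price plus distance. The leader's problem is known to be polynomial on a line when the leader holds one facility. We allow any number of candidate sites, with opening costs for both firms, in a space of fixed dimension or on a network that excludes a fixed minor.

Suppose the leader charges the same price at all its facilities, while the follower is unrestricted. For every fixed $\varepsilon>0$ we find in polynomial time a set of sites and a price, and we certify their profit against every optimal reaction. The error with respect to the best single-price plan is at most $\varepsilon$ times what customers would spend under that plan without entry. For site-dependent prices we obtain a similar additive guarantee, relative to the profit that can be secured against slightly suboptimal reactions.

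These qualifications are needed unless $\mathcal P=\mathcal{NP}$. With two freely priced leader facilities, the first guarantee cannot be certified on planar networks for $\varepsilon=1/60$. In the Euclidean plane, with one leader facility and no opening costs, the follower's problem is strongly $\mathcal{NP}$-hard and the leader's optimal value cannot be approximated within any factor.

*Keywords:* Pricing; Location; Stackelberg games; Approximation schemes; Computational complexity

## 1. Introduction

We study a market with three levels of decision. Firm A opens some facilities and prices them. Firm B observes this and does the same, maximizing its own profit. Each of $n$ customers then buys where price plus transportation cost is least.

Arbib, Pınar and Tonelli (2020) solved the problem of Firm A on a line, when A holds one facility. They also proved that two facilities make the reaction of B $\mathcal{NP}$-hard. They left the plane open, even for one facility, and asked whether their Barrier Lemma extends to it.

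Approximation is delicate in this game. Two reactions can be almost equally good for B and have opposite consequences for A. An approximate reaction therefore says little about what A will earn, and rounding the data may change the outcome entirely. We show that whether this obstacle can be overcome depends on the number of *prices* that A charges, and not on its number of facilities.

Errors are measured against the *volume* $E(a)$ of a plan $a$ of Firm A. This is $n$ times its highest price, plus the total distance from the customers to their nearest open facilities of A. The results are of two kinds.

(i) In fixed dimension, and on networks that exclude a fixed minor, a leader with one price can choose sites and price within $\varepsilon E$ of the best single-price plan, in polynomial time for fixed $\varepsilon$ (Theorem 9). The guarantee holds against an exactly optimizing follower, whose reaction the algorithm never computes. With site-dependent prices, the same additive error is achieved relative to a robust version of the leader's profit (Theorem 8).

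(ii) In the Euclidean plane, one facility of A already makes the reaction of B strongly $\mathcal{NP}$-hard. It is also $\mathcal{NP}$-hard to decide whether the optimal revenue of A is zero (Theorem 13), so a certified error has to be additive. With two facilities and two prices, even an additive error of $E/60$ in the leader's optimal value is $\mathcal{NP}$-hard to achieve on planar networks (Theorem 14).

Section 2 discusses earlier work and Section 3 states the model. Section 4 proves properties of prices that hold in every metric space, including an approximate Barrier Lemma. Section 5 gives the algorithm, Section 6 the reductions, and Section 7 concludes.

## 2. Literature review

The problem belongs to three lines of research: competitive location, envy-free pricing and multi-level optimization.

Spatial price competition goes back to Hotelling (1929). Serra and ReVelle (1999) apply tabu search to the choice of sites and of a uniform mill price on a network. Panin, Pashchenko and Plyasunov (2014) give complexity results and heuristics for other leader–follower models of location and pricing. Panin and Plyasunov (2014) prove strong $\mathcal{NP}$-hardness and Poly-$\mathcal{APX}$-completeness for two-level problems with general costs. The closest work is Arbib et al. (2020), whose model we use. Their reduction starts from Knapsack and needs two competing facilities. We know of no earlier approximation scheme for the leader in this model.

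The reaction of B is an envy-free pricing problem, which is $\mathcal{APX}$-hard in general (Guruswami et al., 2005). Chen, Ghosh and Vassilvitskii (2011) solve a metric case with a facility at every customer. These works optimize the prices of a single firm. From this literature we take the device of discounting all prices to absorb small errors in valuations. It appears in Balcan, Blum, Hartline and Mansour (2008), is usually attributed to Nisan, and is our Lemma 2.

In multi-level optimization, Caprara, Carvalho, Lodi and Woeginger (2014) give an approximation scheme for knapsack interdiction. There the two objectives are opposite, so the obstacle described above does not arise. Protection against nearly optimal followers is studied by Besançon, Anjos and Brotcorne (2024) and by Gan, Han, Wu and Xu (2023). The latter relate the robust and the ordinary optimum of a matrix game under a non-degeneracy assumption. Perturbing the follower's objective by a multiple of the leader's is an idea of Molodtsov; see Loridan and Morgan (1996). We combine it with an envelope argument, which shows that a single-price leader needs no non-degeneracy assumption.

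Our decompositions use the shifting method of Baker (1994) and of Hochbaum and Maass (1985). On networks we also use results of Chang et al. (2024) and Dvořák (2020), which are stated in Section 5.1.

## 3. Assumptions and problem statement

We are given a list $C$ of $n$ customers, several of whom may share a position, and nonempty sets $F_A,F_B$ of candidate sites. All lie in a metric space with distance $d$. As in Arbib et al. (2020), no point is a site of both firms. We put $F=F_A\cup F_B$. Opening site $k$ costs $c_k\ge0$.

### 3.1. Decisions of the firms

A *plan* of a firm is a set of open sites, with a real price $\pi_k\ge0$ at each. We write $a$ for a plan of A, $S$ for its nonempty set of sites, and $c(a)$ for its opening cost. Firm A may also stay out and earn zero. A plan is *uniform* if all its prices are equal. The volume of $a$ is

$$E(a)=n\max_{j\in S}\pi_j+\sum_{i\in C}d(i,S).$$

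For a uniform plan, this is what the customers would spend if B did not enter. A plan $y$ of B, possibly empty, is called a *reaction*.

### 3.2. Decisions of the customers

The *full cost* of site $k$ at a point $x$ is $\pi_k+d(x,k)$. The *threshold* $b_i$ is the lowest full cost that A offers to customer $i$.

**Assumption 1.** Each customer buys one unit at an open site of lowest full cost. Ties between the firms go to B. Ties within a firm go to a nearest site, that is, one of highest price.

**Observation 1.** Suppose B opens a site, or resets its price, at the lowest full cost currently available at that point. By the triangle inequality, no customer's lowest full cost changes. Hence B loses no customer, and no payment to B decreases.

### 3.3. The two problems

Let $A(a,y)$ be the revenue of A. Let $B(a,y)$ be the revenue of B minus its opening costs.

**Problem 1.** Given $a$, find $V(a)=\max_y B(a,y)$ and a reaction attaining it.

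The maximum exists, because prices above all thresholds are useless and Assumption 1 makes the revenue of B upper semicontinuous.

**Problem 2.** Find $a$ maximizing $A(a,y)-c(a)$, where $y$ is an optimal reaction to $a$.

Our results hold however B chooses among its optimal reactions. Section 5 needs one more hypothesis.

**Assumption 2.** The data are rational, and the space is one of the following:

- $\mathbb R^q$ with the $\mathcal L_t$-norm, for fixed $q$ and fixed $t\in\{1,2,\dots,\infty\}$;
- a connected undirected network with positive edge lengths and no $K_h$ minor, for fixed $h$, with customers and sites at nodes.

Planar networks are covered by $h=5$.

## 4. Properties of prices in a metric space

**Lemma 1 (Shift).** *Let every threshold decrease by at most $\delta$. Let B lower all its prices by $\delta$, stopping at zero. Then each payment to B decreases by at most $\delta$.*

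**Proof.** Only a customer who paid $\pi>\delta$ matters. The full cost of its site falls by $\delta$, and no other offer improves by more. That site remains a cheapest one, so by Assumption 1 the customer pays B at least $\pi-\delta$. □

**Lemma 2 (Discount).** *A customer chooses an option maximizing $v_k-\pi_k$, breaking ties arbitrarily. Let each $v_k$ change by at most $e$. Let the new prices satisfy $(1-\theta)\pi_k-e\le\pi'_k\le(1-\theta)\pi_k$, where $0<\theta\le1$. If the old payment was $\pi$, the new one is at least $(1-\theta)\pi-4e/\theta$.*

**Proof.** Let $k$ and $l$ be the old and the new choice. Adding the two optimality inequalities gives
$$(\pi_k-\pi'_k)-(\pi_l-\pi'_l)\le2e.$$
Thus $\theta(\pi_k-\pi_l)\le3e$. It follows that $\pi'_l\ge(1-\theta)\pi_l-e\ge(1-\theta)\pi_k-4e/\theta$. □

We apply Lemma 2 to one firm at a time. The value $v_k$ is then the rival's lowest full cost minus the distance to $k$. Buying from the rival is an option with value and price zero.

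**Definition 1.** Fix $0<\lambda\le1$. The *secured revenue* of a plan $a$ is

$$L(a)=\inf_y\Big\{A(a,y)+\frac{V(a)-B(a,y)}{\lambda}\Big\}=\frac{V(a)-W(a)}{\lambda},\tag{1}$$

where $W(a)=\sup_y\{B(a,y)-\lambda A(a,y)\}$. If A stays out, we put $L=c=0$.

Thus $L$ depends on two optimal *values*, and not on the reactions that attain them. Part (c) below is the reason why one price is special.

**Proposition 3.**

(a) *$L(a)\le A(a,y^*)$ for every optimal reaction $y^*$.*

(b) *$L(a)\ge\inf\{A(a,y):B(a,y)\ge V(a)-\lambda E(a)\}$.*

(c) *Let $a$ be uniform with price $p$, and let $a'$ have the same sites and the price $p/(1+\lambda)$. Then $L(a')\ge A(a,y^*)/(1+\lambda)$ for every optimal reaction $y^*$ to $a$.*

**Proof.** For (a), take $y=y^*$ in (1). For (b), a reaction outside the stated set gives a term larger than $E(a)$ in (1), and $E(a)$ bounds the revenue of A.

For (c), put $p'=p/(1+\lambda)$ and $\delta=p-p'=\lambda p'$. Let $y$ be a reaction to $a'$ that serves $\nu$ customers. Raising its prices by $\delta$ gives a reaction to $a$ under which all choices are unchanged. Hence $B(a',y)+\delta\nu\le V(a)$. Since $\lambda A(a',y)=\delta(n-\nu)$, we obtain
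$$W(a')\le V(a)-\delta n.$$
If $y^*$ serves $\nu^*$ customers, Lemma 1 gives $V(a')\ge V(a)-\delta\nu^*$. Therefore
$$L(a')\ge\delta(n-\nu^*)/\lambda=p'(n-\nu^*)=A(a,y^*)/(1+\lambda).\qquad□$$

On a line, the Barrier Lemma of Arbib et al. (2020) confines the competition with A to the two adjacent facilities. The next lemma is an approximate substitute, valid in every metric space. Its error does not depend on how much B earns from distant customers. A subscript $I$ refers to the market whose only customers are those of $I$.

**Lemma 4 (Barrier).** *Let all prices of $a$ be at most $\rho$. Let $I\subseteq C$ satisfy $d(i,S)\le\rho$ for all $i\in I$. Then*
$$|L(a)-L_I(a)|\le9\rho\,(n-|I|)/\lambda.$$

**Proof.** Put $n'=n-|I|$. Call $k\in F_B$ *near* if $d(k,S)\le3\rho$, and *far* otherwise. A customer of $I$ has $b_i\le2\rho$, so it never buys at a far site. For every customer $i$ and every near site $k$,

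$$b_i\le4\rho+d(i,k).\tag{2}$$

In particular, nobody pays more than $4\rho$ at a near site.

Let $V^{\rm far}$ be the best profit that B can make with far sites only. For $\mu\in\{0,\lambda\}$, put $U=\sup_y\{B-\mu A\}$. We claim that

$$-(4+\mu)\rho n'\le U-U_I-V^{\rm far}\le4\rho n'.\tag{3}$$

For the upper bound, take any reaction. Its far sites keep their customers if the near ones are closed, so they yield a profit of at most $V^{\rm far}$. The payments of the customers of $I$ and the opening costs of the near sites contribute at most $U_I$. The other customers pay at most $4\rho n'$ at near sites, and their payments to A only lower the objective.

For the lower bound, take any reaction for the market $I$, which we may assume uses near sites only. Add an optimal far reaction with its prices lowered by $4\rho$, stopping at zero. The customers of $I$ are unaffected.

Consider a customer who paid $\pi>4\rho$ under the far reaction. Its site now has full cost at most $b_i-4\rho$. By (2) no near site is cheaper, and no far site has improved by more. So this customer pays B at least $\pi-4\rho$. Finally, the customers outside $I$ pay A at most $\rho n'$. This proves (3).

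Subtracting (3) for $\mu=\lambda$ from (3) for $\mu=0$ gives the lemma. □

The last property allows us to round distances. It does not use the triangle inequality.

**Lemma 5 (Stability).** *Let $R\ge1$ and $0<\kappa\le1$. Let $d,d'$ be arrays of customer–site costs in $[0,R]$ that differ entrywise by at most $\kappa^4$. Let $a$ have prices at most $1$. Let $a'$ be a plan with the same sites and*
$$(1-\kappa^2)\pi_j-\kappa^4\le\pi'_j\le(1-\kappa^2)\pi_j.$$
*Then $L'(a')\ge L(a)-45R\kappa n/\lambda$, where primed functions use $d'$.*

**Proof.** Fix a reaction $y$. Cap the lowest full cost of B at $3R$, which changes no choice. Passing from $d$ to $d'$ changes the values of the sites of A by at most $2\kappa^4$. Lemma 2 with $\theta=\kappa^2$ gives

$$A'(a',y)\ge A(a,y)-9\kappa^2n.\tag{4}$$

Passing from $(a,d)$ to $(a',d')$, or back, changes the values of the sites of B by at most $\kappa^2+3\kappa^4\le4\kappa^2$. Payments are at most $2R$. If B multiplies its prices by $1-\kappa$, Lemma 2 shows that each payment falls by at most $2R\kappa+16\kappa\le18R\kappa$. Hence $V'(a')\ge V(a)-18R\kappa n$.

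Now take any reaction $y'$, and multiply its prices by $1-\kappa$ to obtain $y$. Then $B(a,y)\ge B'(a',y')-18R\kappa n$. Lower prices of B can only take customers from A, so by (4)
$$A(a,y)\le A(a,y')\le A'(a',y')+9\kappa^2n.$$
Thus $W'(a')\le W(a)+27R\kappa n$, and (1) completes the proof. □

## 5. The three-level problem with any number of facilities

Assumption 2 holds throughout this section. We route short trips through a few intermediate points, solve the resulting rounded problem exactly, and then bound the error.

### 5.1. Hubs

**Definition 2.** A *hub system of depth $w$* is a family of points $z$, each with a *domain* $D_z\subseteq C\cup F$. Any two domains are nested or disjoint, and each element of $C\cup F$ lies in the domains of at most $w$ hubs.

For networks we need two known results.

*Shortcut partitions* (Chang et al., 2024, Theorem 1.2). For each $h$ there is a constant $\gamma_h$ with the following property. Given $\Delta>0$, a network with no $K_h$ minor can be partitioned in polynomial time into connected clusters of diameter at most $\Delta$. After the clusters are contracted, those of any two nodes $u,v$ are joined by a path of at most $\gamma_h\lceil d(u,v)/\Delta\rceil$ edges. Every cluster on this path meets a shortest $u$–$v$ path.

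*The Baker game* (Dvořák, 2020, Section 2). A *layering* assigns integers to the nodes of a graph so that adjacent nodes differ by at most one. Fix a computable sequence $r_1,r_2,\dots$ of positive integers. In round $l$, a player either deletes a node or names a layering. In the second case an opponent keeps at most $r_l$ consecutive layers and deletes the rest. On graphs with no $K_h$ minor, the player has a polynomial-time strategy that empties the graph within $w$ rounds, where $w$ depends only on $h$ and the sequence.

**Lemma 6.** *Fix positive rationals $R,\Delta,\eta$. In polynomial time one can find a hub system of constant depth and a set $C'$ of at least $(1-\eta)n$ customers with the following property. Whenever $i\in C'$, $k\in F$ and $d(i,k)\le R$, some hub $z$ satisfies*

$$i,k\in D_z,\qquad d(i,z)+d(z,k)\le d(i,k)+2\Delta.\tag{5}$$

**Proof.** In $\mathbb R^q$, put $g=\lceil q/\eta\rceil$. Tile the space with half-open cubes of side $2Rg$, and consider the $g$ translates of the tiling by multiples of $(2R,\dots,2R)$. Discard a customer if its $\mathcal L_\infty$-ball of radius $R$ leaves its cube. This happens for at most $q$ translates, so some translate discards at most $\eta n$ customers.

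In each occupied cube choose a constant number of hubs, so that every point of the cube is within $\Delta$ of one. Their domain consists of the customers and sites in the cube. A hub within $\Delta$ of $i$ satisfies (5).

On a network, take a shortcut partition and an integer $s\ge\gamma_h\lceil R/\Delta\rceil$. Play the Baker game on the contracted graph with $r_l=2^{l+1}s\lceil1/\eta\rceil$, treating each current subgraph as follows.

- If the strategy deletes a cluster, make one of its nodes a hub. Its domain consists of all customers and sites of the subgraph before the deletion.
- If the strategy names a layering in round $l$, cut the integers into windows of length $r_l$ with a uniformly random offset. Continue separately in each window. Discard the customers in the first $s$ and the last $s$ layers of every window.

Use one offset per round, independent of the earlier ones. A customer is discarded with probability at most $\sum_l2s/r_l\le\eta$. There are constantly many offset sequences, and we take the best. The domains are nested or disjoint, and the depth is at most $w$.

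Let $i$ be a retained customer with $d(i,k)\le R$, and consider the path of at most $s$ edges between their clusters. It stays within one subgraph until one of its clusters is deleted, which must eventually happen. The hub created then has $i$ and $k$ in its domain. It lies within $\Delta$ of a shortest $i$–$k$ path, which gives (5). □

### 5.2. The rounded problem

Let $\lambda$ be a fixed rational, let $T\ge1$ and $\rho\ge2$ be fixed integers, and set

$$R=3\rho,\qquad\kappa=\frac1{RT},\qquad\Delta=\frac{\kappa^4}4,\qquad\eta=\frac1{\rho T}.$$

Apply Lemma 6. Write $[x]$ for $x$ rounded up to a multiple of $\Delta$, and define

$$\tilde d(i,k)=\min\Big\{R,\ \min_{z:\,i,k\in D_z}\big([d(i,z)]+[d(z,k)]\big)\Big\}.$$

For $i\in C'$, this exceeds $\min\{R,d(i,k)\}$ by an amount between $0$ and $4\Delta=\kappa^4$. For a set $S$ of sites of A, put
$$I(S)=\{i\in C':\tilde d(i,S)\le\rho\}.$$
Every $i\in I(S)$ has $d(i,S)\le\rho$. Every $i\in C'$ with $d(i,S)\le\rho/2$ belongs to $I(S)$.

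A *grid plan* of A has prices that are multiples of $\Delta$ in $[0,1]$. Consider such a plan in the market with customers $I(S)$ and costs $\tilde d$. All thresholds are below $R$. We make three simplifications in computing $V$ and $W$.

1. The prices of B can be taken to be multiples of $\Delta$ in $[0,R]$. Rounding them up preserves the set of customers served. It also leaves each chosen site a cheapest one, so no payment falls.
2. Sites of B that cost more than $2nR$ can be removed, since the empty reaction is better than any reaction using them.
3. We round the remaining opening costs of B up to multiples of $\Delta/|F_B|$. This lowers each of $V$ and $W$ by at most $\Delta$.

Let $\tilde L(a)$ be the secured revenue in the resulting market, and put

$$\Phi(a)=\tilde L(a)-c(a)-9\rho\,(n-|I(S)|)/\lambda.$$

**Lemma 7.** *The function $\Phi$ can be maximized in polynomial time, both over all grid plans and over uniform grid plans.*

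**Proof.** We use the tables of a dynamic program for B as the states of a dynamic program for A, as in the subset construction for automata. Build a binary tree with leaves $C\cup F$ in which every domain is the set of leaves below some node. For a node $v$, let $Z_v$ be the set of hubs whose domains contain all the leaves below $v$. Its size is bounded by a constant.

For each firm, the *label* of a hub $z$ records the least value of $\pi_k+[d(z,k)]$ over the firm's open sites in $D_z$, and the highest price attaining it. For A it also records the least value of $[d(z,k)]$ over these sites. A minimum that exceeds $R$, or is taken over no sites, is recorded as $\infty$. There are constantly many labels.

The labels of the hubs of a customer determine whether it belongs to $I(S)$. If it does, they also determine whom it pays and how much.

At node $v$, the *inner* labels on $Z_v$ are those computed from the sites below $v$, and the *outer* labels are those computed from the other sites. Every other hub of a leaf below $v$ has its whole domain below $v$. Hence the decisions below $v$ and the outer labels determine all payments below $v$.

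The *signature* of a partial plan of A below $v$ consists of its inner labels and, for every outer labelling of A, the following numbers:

- the number of customers of $I(S)$ below $v$;
- for each $\mu\in\{0,\lambda\}$ and each inner and outer labelling of B, the largest contribution of the leaves below $v$ to $B-\mu A$.

The last maximum is taken over partial reactions with the given inner labels, and is $-\infty$ if there is none. A signature has constantly many entries. Because of the three simplifications, each entry takes polynomially many values. So there are polynomially many signatures.

Signatures at a leaf are computed directly. At any other node, the signature is determined by those of the two children. Indeed, its inner labels are the best of their inner labels. The outer labels of a child are the best of the parent's outer labels and the sibling's inner labels. They are $\infty$ for a hub whose domain is exactly the set of leaves below that child. Counts are added, and each table entry is a maximum of sums of two entries.

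Working upwards, keep one partial plan of least opening cost for each signature. At the root, with outer labels $\infty$, the signature gives $|I(S)|$, $V$ and $W$, and hence $\Phi+c$. For uniform plans, run the procedure once for each grid price. □

### 5.3. The approximation schemes

**Theorem 8.** *Under Assumption 2, fix rational $\varepsilon,\lambda\in(0,1]$. In polynomial time one can find a decision $a^\circ$ of Firm A, possibly to stay out, and a number $\psi\ge0$ such that*

$$L(a^\circ)-c(a^\circ)\ \ge\ \psi\ \ge\ L(a)-c(a)-\varepsilon E(a)\qquad\text{for every plan }a.\tag{6}$$

*The same holds when $a^\circ$ and $a$ are restricted to uniform plans.*

**Proof.** *Range of prices.* Let $d_{\min}>0$ and $d_{\max}$ be rational lower and upper bounds, of polynomial size, on the nonzero distances in $C\cup F$. Let $c_{\max}$ be the largest opening cost. Put
$$p_0=\frac{\varepsilon d_{\min}}{2n},\qquad p_1=\frac{(2n+1)d_{\max}+c_{\max}}{\varepsilon}.$$
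Let $\bar\pi$ be the highest price of $a$. We show that only plans with $p_0\le\bar\pi\le p_1$ matter. Plans with $L(a)\le\varepsilon E(a)$ can be ignored, since A can stay out.

Suppose $\bar\pi<p_0$. If some customer is not at a site of $S$, then $L(a)\le n\bar\pi\le\varepsilon E(a)$. Otherwise consider the uniform plan on $S$ with price $p_0<d_{\min}$. It cannot lose a customer, so it has $L=E=np_0$. This plan gives a right-hand side in (6) at least as large as $a$ does.

Suppose $\bar\pi>p_1$ and $L(a)>\varepsilon E(a)$. Under an optimal reaction, some customer then pays A more than $\varepsilon p_1$. Hence the least threshold $b$ exceeds $2nd_{\max}+c_{\max}$. That reaction earns at most $(n-1)(b+d_{\max})$. But a single site with price $b-d_{\max}$ earns at least $n(b-d_{\max})-c_{\max}$, which is more. This is a contradiction.

*Algorithm.* Put $T=\lceil300/(\varepsilon\lambda)\rceil$. Try every $P\in\{p_0,2p_0,4p_0,\dots\}$ up to $2p_1$, and every $\rho\in\{2,4,\dots,2^T\}$. In each trial, measure money and distance in units of $P$, and let $\hat a$ maximize $\Phi$. The candidate $a^\circ$ is $\hat a$ with its prices multiplied by $1-\kappa^2$. Its certificate is

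$$\psi=\Phi(\hat a)-\sigma,\qquad\text{where }\ \sigma=\frac{46R\kappa n}{\lambda}=\frac{46n}{\lambda T}.$$

Return the candidate with the largest certificate in the original units. Stay out, with $\psi=0$, if no certificate is positive.

*Left inequality.* Let $I=I(S)$ for the sites $S$ of $\hat a$. In the market $I$, truncating distances at $R$ changes no choice. Lemma 5, applied from $\tilde d$ to $\min\{R,d\}$, gives $L_I(a^\circ)\ge\tilde L(\hat a)-\sigma$. Here $\sigma$ also covers the error $\Delta/\lambda$ from rounding the opening costs. Lemma 4 now gives $L(a^\circ)-c(a^\circ)\ge\Phi(\hat a)-\sigma$.

*Right inequality.* Given $a$, take the unit $P$ in which $1/2<\bar\pi\le1$. Then $n\le2E(a)$. We have

$$\sum_{\rho}\rho\,\big|\{i:d(i,S)>\rho/2\}\big|\le4\sum_i d(i,S)\le4E(a),$$

so one of the $T$ terms is at most $4E(a)/T$. For that $\rho$, the number $n'=n-|I(S)|$ satisfies
$$\rho n'\le\rho\eta n+4E(a)/T\le6E(a)/T.$$

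Multiply the prices of $a$ by $1-\kappa^2$ and round them down to obtain a grid plan $\tilde a$. Lemmas 5 and 4 give $\tilde L(\tilde a)\ge L(a)-9\rho n'/\lambda-\sigma$. Hence

$$\psi\ge\Phi(\tilde a)-\sigma\ge L(a)-c(a)-\frac{18\rho n'}{\lambda}-2\sigma\ge L(a)-c(a)-\frac{292}{\lambda T}E(a).$$

This proves (6). Every transformation used preserves uniformity. □

By Proposition 3(a), the plan $a^\circ$ earns a profit of at least $\psi$ against every optimal reaction. By part (b), $\psi$ is at most $\varepsilon E(a)$ below what any plan $a$ guarantees against reactions within $\lambda E(a)$ of optimal. For one price, the benchmark becomes the true optimum.

**Theorem 9.** *Under Assumption 2, fix $\varepsilon>0$. In polynomial time one can find a uniform plan, or the decision to stay out, and a number $\psi\ge0$ with the following properties.*

(a) *This decision earns Firm A a profit of at least $\psi$ against every optimal reaction.*

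(b) *$\psi\ge A(a,y^*)-c(a)-\varepsilon E(a)$ for every uniform plan $a$ and every optimal reaction $y^*$ to $a$.*

**Proof.** We may assume that $\varepsilon\le1$ is rational. Apply the uniform version of Theorem 8 with both parameters equal to $\varepsilon/2$. Proposition 3(a) gives (a). For (b), use the plan $a'$ of Proposition 3(c). It has $c(a')=c(a)$ and $E(a')\le E(a)$, and
$$L(a')\ge\frac{A(a,y^*)}{1+\varepsilon/2}\ge A(a,y^*)-\frac\varepsilon2E(a).\qquad□$$

When $|F_A|=1$ every plan is uniform, so Theorem 9 covers Problem 2 without restriction on prices. More generally, if a best uniform plan earns a fraction $\gamma$ of its volume, the algorithm obtains at least a fraction $1-\varepsilon/\gamma$ of its profit.

## 6. Hard cases

### 6.1. The Euclidean plane, $|F_A|=1$

We reduce from 3-Colouring. Colours are transmitted along the lines of a grid, in the manner of the tiling reductions of Marx (2007). Let $G$ have vertices $1,\dots,N$, where $N\ge2$ and vertex $N$ is isolated.

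For $1\le x\le t\le N$, the *admissible* pairs $(\alpha,\beta)\in\{0,1,2,3\}^2$ are:

- for $x=t=1$, the pairs $(0,0)$ and $(1,1)$;
- for $x=t>1$, the pairs with $\alpha=\beta$;
- for $x<t$, the pair $(0,0)$ and all pairs of nonzero colours, except equal ones when $xt$ is an edge of $G$.

Consider the grid of integer nodes $(x,y)$ with $x,y\ge0$ and *level* $t=x+y\le N$. Its *root* is $(0,0)$. Put $\omega_t=4$ for odd $t$ and $\omega_t=16$ for even $t$. Each arc receives a list of integers in $[0,51]$:

- the arc from $(x-1,y)$ to $(x,y)$ has the values $\alpha+\omega_t\beta$, with $(\alpha,\beta)$ admissible for $(x,t)$;
- the arc from $(x,y-1)$ to $(x,y)$ has the values $\omega_t\beta$, with $\beta\in\{0,1,2,3\}$, and $\beta\le1$ if $t=1$.

There are $M=N(N+1)$ arcs. A choice of one value $h_e$ from each list is *consistent* if the two directed paths around each unit square have equal sums. It is *high* if both arcs at the root take the larger of their two values.

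**Lemma 10.** *The zero choice is consistent. A consistent choice is either high or zero on both root arcs. A high consistent choice exists if and only if $G$ is 3-colourable.*

**Proof.** Compare digits in base 4 around each square. This shows that $\alpha$ has a common value $\alpha_x$ on the arcs of the first kind with the same $x$. It also shows that two arcs entering a level $t<N$ have the same $\beta$ if they share a head or a tail. Hence $\beta$ has a common value $\beta_t$ on these arcs, and admissibility gives $\alpha_t=\beta_t$.

The choice is high if $\beta_1=1$, and is zero on both root arcs otherwise. If $\beta_1=1$, admissibility makes $\alpha_1,\dots,\alpha_{N-1}$ a proper colouring with nonzero colours. Conversely, a proper colouring in which vertex 1 has colour 1 defines a high consistent choice. □

*The market.* Put $H=1000M^2$, $\ell=H^2+1$ and $J=100\ell^2$. Place node $(x,y)$ at

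$$\big((H^2-1)(x+y),\ 2H(x-y)\big).$$

Every arc is then a segment of length $\ell$. Nodes on different levels are at least $\ell$ apart, and consecutive nodes of a level are $4H$ apart. The root is the site of A, with price $p$. All other nodes are sites of B, and there are no opening costs.

For each arc, fix a directed path from the root that ends with that arc. Let $f_e$ be $J$ times the number of these paths that use $e$, so that $J\le f_e\le JM$.

The *targets* of $e$ are the numbers $20+h/\ell$ with $h$ in its list. Write them as $20=\zeta_1<\dots<\zeta_s\le21$, and put $\bar\zeta_e=\zeta_s$. Place exactly $J$ customers on the arc:

- $40f_e/\ell$ at distance $10$ from the head;
- $(\zeta_j-\zeta_{j-1})f_e/\ell$ at distance $\zeta_j/2$ from the head, for $j=2,\dots,s$;
- the rest at the head.

These numbers are integers, and the first two kinds total at most $41JM/\ell<J$. Finally, on one root arc $e$, move one *marked* customer from the head to distance $\bar\zeta_e/2$ from it. There are $n=JM$ customers. After scaling, all coordinates are polynomially bounded integers.

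The arguments below use only that $d$ is a metric that is at least the Euclidean distance and agrees with it along each arc. They therefore also hold for the planar network formed by the arcs, travelled in both directions.

Consider a reaction that opens all sites. The *slack* of an arc $e$ is
$$z_e=\pi_{\rm tail}+\ell-\pi_{\rm head}.$$
For a customer on $e$ at distance $r$ from the head, the head has full cost $\pi_{\rm head}+r$ and the tail has full cost $\pi_{\rm head}+z_e-r$. So the tail is strictly cheaper exactly when $2r>z_e$.

The *shortfall* of a customer is the price at the head of its arc minus its payment to B. Summing price differences along the fixed paths gives

$$B=np+\ell\sum_ef_e-\Lambda,\qquad\text{where }\ \Lambda=\sum_ef_ez_e+\text{total shortfall}.\tag{7}$$

Put $\Lambda_0=\sum_ef_e\bar\zeta_e$, and note that $\Lambda_0\le21JM^2$.

**Lemma 11.** *Let $p=0$. Every consistent choice gives a reaction with $\Lambda\le\Lambda_0+\ell$. If the choice is high, then $\Lambda\le\Lambda_0$.*

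**Proof.** By consistency there are prices with $z_e=20+h_e/\ell$. A node of level $t$ has price $t(\ell-20)-\xi$ with $0\le\xi\le1$. We show that each customer buys at an end of its own arc. Let $k$ be the head of that arc.

A node $l$ other than $k$ and its immediate predecessors satisfies $\pi_l+d(k,l)\ge\pi_k+22$. There are three cases:

- if $l$ is $j\ge2$ levels earlier, use $d(k,l)\ge j(\ell-2)$;
- if $l$ is one level earlier, the second coordinates differ by at least $6H$, so $d(k,l)\ge\ell+8$;
- otherwise $\pi_l\ge\pi_k-1$ and $d(k,l)\ge4H$.

Such a node has full cost at least $\pi_k+22-r$, which is worse than the tail.

It remains to consider the other predecessor of $k$, if there is one. A customer at the head buys there, so let $r\ge10$. The angle $\varphi$ between the two arcs entering $k$ satisfies $1-\cos\varphi=8H^2/\ell^2\ge7/\ell$. The distance to the other predecessor is thus at least
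$$\ell-r\cos\varphi\ge\ell-r+70/\ell.$$
The two slacks differ by at most $51/\ell$, so the tail is again strictly better.

Apart from the marked customer, exactly $(\bar\zeta_e-z_e)f_e/\ell$ customers of $e$ buy at the tail. Each has shortfall at most $\ell$, so the arc contributes at most $f_e\bar\zeta_e$ to $\Lambda$. The marked customer adds at most $\ell$, and adds nothing if the choice is high. □

By Observation 1, every reaction can be changed into one that opens all sites and has all $z_e\ge0$, without losing profit or customers. Call such a reaction *normal*.

**Lemma 12.** *Let $p\ge0$, and let a normal reaction have $\Lambda\le\Lambda_0+2\ell$. Then all slacks are at least $20$, and rounding them down to targets gives a consistent choice. This choice is high if and only if B serves all customers. It is high whenever $\Lambda\le\Lambda_0$.*

**Proof.** If a customer whose arc has head $k$ buys at $l\ne k$, the triangle inequality gives

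$$\pi_k-\pi_l\ge d(k,l)-21>0.\tag{8}$$

So all shortfalls are nonnegative, and (7) gives $z_e\le22M^2$. Consecutive nodes of a level have a common predecessor, so their prices differ by at most $22M^2$. As they are $4H$ apart, (8) is impossible for any two nodes of the same level. Hence a customer that avoids its head has shortfall at least $\ell-21$.

We now bound the contribution of an arc $e$ to $\Lambda$, leaving out the marked customer. If $z_e<20$, the contribution is at least
$$40f_e(\ell-21)/\ell\ge f_e\bar\zeta_e+J.$$
Otherwise let $\zeta$ be the largest target not exceeding $z_e$. The contribution is then at least

$$f_ez_e+(\ell-21)(\bar\zeta_e-\zeta)f_e/\ell\ \ge\ f_e\bar\zeta_e+J(z_e-\zeta)-107100M.$$

The last terms total at most $\ell/4$ over all arcs. Since $\Lambda\le\Lambda_0+2\ell$, the first case cannot occur, and $z_e-\zeta<1/(10\ell)$ on every arc. The slacks have equal sums along the two sides of each square. The corresponding sums of the integers $h_e$ therefore differ by less than one, and so are equal.

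Suppose the choice is high. Every customer on a root arc finds the head at least as good as the root. A head $k$ of level $t\ge2$ has $\pi_k\le p+t(\ell-20)$ and lies at distance at least $t(\ell-2)$ from the root. Since $18t>21$, the customers on its entering arcs prefer it to the root. So B serves everybody.

Suppose the choice is not high. By Lemma 10, the marked customer avoids its head. It does not use the other node of level 1. Nodes of later levels have higher prices than its head, so (8) excludes them too. It therefore buys from A. Its shortfall gives $\Lambda\ge\Lambda_0-\ell/4+\ell-21>\Lambda_0$. □

**Theorem 13.** *Consider the Euclidean plane with $|F_A|=1$ and no opening costs.*

(a) *Problem 1 is strongly $\mathcal{NP}$-hard.*

(b) *It is strongly $\mathcal{NP}$-hard to decide whether the optimal value of Problem 2 is zero.*

*Unless $\mathcal P=\mathcal{NP}$, this value cannot be approximated within any factor in polynomial time, and the guarantee of Theorem 9 cannot be obtained in time polynomial in the input size and $1/\varepsilon$.*

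**Proof.** Write $V(p)$ for the optimal profit of B. By Lemmas 10–12, $V(0)\ge\ell\sum_ef_e-\Lambda_0$ if and only if $G$ is 3-colourable. This proves (a).

By Lemma 1, a reaction to $p$ that serves $\nu$ customers earns at most $V(0)+\nu p$.

If $G$ is 3-colourable, Lemma 12 gives an optimal reaction to price $0$ that serves everybody. Raising its prices by $p$ shows that

$$V(p)=V(0)+np\qquad\text{for all }p\ge0.\tag{9}$$

For $p>0$ every optimal reaction then serves everybody, so A earns nothing.

If $G$ is not 3-colourable, every normal reaction that serves everybody has $\Lambda>\Lambda_0+2\ell$. The zero choice gives $\Lambda\le\Lambda_0+\ell$ at price $0$. By (7), serving everybody therefore earns less than $V(0)+np-\ell$. It follows that

$$V(p)\le V(0)+(n-1)p\qquad\text{for }0\le p\le\ell.\tag{10}$$

At $p=\ell/n$, serving everybody earns less than $V(0)\le V(p)$. So A earns at least $\ell/n$ against every optimal reaction, which proves (b). The volume of this plan is polynomially bounded. Hence an inverse polynomial $\varepsilon$ in Theorem 9 would distinguish the two cases. □

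### 6.2. Planar networks, $|F_A|=2$

The difference between (9) and (10) is tiny compared with the volume. With two prices it can decide which of two equally large groups B attacks, when only one of them is valuable to A.

Take the network version of the grid. Let it have $n_0$ customers and value function $V_0$. Call its root $X$, which is no longer a site of A, and attach the following *core*.

- A path $X,O,Y$ has two edges of length $1$.
- Site 1 of A is joined to $X$ and to $O$ by edges of length $20$.
- Site 2 of A is joined to $Y$ by an edge of length $10$.
- There are $Q$ customers at $X$, $20Q$ at $O$ and $Q$ at $Y$.
- The nodes $X$ and $Y$ are sites of B, with opening costs $21Q$ and $21Q+n_0-\frac12$.

All other sites are free. The integer $Q$ is polynomially bounded, and is at least $100n_0$ plus the total distance from the grid customers to site 2. The network is planar.

Let $u$ be the lowest full cost at $X$ among the open sites of the core. By Lemma 1, B collects at most $V_0(0)+n_0u$ from the grid customers. Raising an optimal reaction to price $0$ by $u$ attains this bound if $X$ is open at price $u$. By (9), the bound is also attainable whenever $G$ is 3-colourable.

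**Theorem 14.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm gives the guarantee of Theorem 9 for $\varepsilon=1/60$ with arbitrary plans in place of uniform ones. This holds on planar networks with $|F_A|=2$ and polynomially bounded data.*

**Proof.** Write $b_X,b_O,b_Y$ for the thresholds at the three nodes.

*Suppose $G$ is not 3-colourable.* Let A charge $0$ at site 1 and $10$ at site 2. Then $b_X=b_O=b_Y=20$, and the volume is at most $463Q$. The grid sites other than $X$ are too far away to serve the core.

By opening $X$ at price $19$ and leaving $Y$ closed, B earns
$$378Q+V_0(0)+19n_0.\tag{11}$$
We compare this with every reaction that serves the customers at $Y$.

- If both $X$ and $Y$ are open, the profit from the core is at most $19\cdot21Q+20Q-42Q=377Q$.
- If only one is open, at a price of at most $18$, that profit is at most $18\cdot22Q-21Q=375Q$.
- If only $Y$ is open, at a price above $19$, that profit is negative.

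In these cases the grid adds at most $V_0(0)+20n_0$, so the total is below (11).

In the remaining case only $Y$ is open, at a price in $(18,19]$. Then A is strictly cheapest at $X$. By (10), the total profit is at most
$$378Q-n_0+\tfrac12+V_0(0)+20(n_0-1),$$
which is again below (11). Hence every optimal reaction leaves the customers at $Y$ to A, who earns $10Q$.

*Suppose $G$ is 3-colourable.* Take any plan of A and any optimal reaction. We have $11\le b_O\le b_L$, where $b_L$ denotes $b_X$, and the thresholds of adjacent nodes of the path differ by at most $1$.

First, B serves the customers at $O$. Otherwise apply Observation 1 at $X$, and then lower all prices of B by $2$, stopping at zero. The price at $X$ is now at most $b_X-2\le b_O-1$, so these customers are won. One of $X$ and $Y$ is a cheapest site for them, and it charges at least $b_O-3\ge8$. The gain is at least $160Q$. By Lemma 1 the loss is at most $21Q+2(2Q+n_0)$, which is smaller. This contradicts optimality.

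Second, if A keeps the customers at $X$, then $X$ is closed and $b_X\le21$. Otherwise applying Observation 1 at $X$ would increase the profit of B. Likewise, if A keeps the customers at $Y$, then $Y$ is closed and $b_Y\le22$.

Third, A does not keep the customers at $Y$. If it did, then $b_O\le23$, so $O$ would be served by $X$ at a price $\pi\le b_O-1$. The profit of B would be at most
$$21Q\pi-21Q+V_0(0)+n_0\pi.$$
Let B open $Y$ instead of $X$, at the same price. This serves $O$ and $Y$, and gives $u=\min\{b_X,\pi+2\}\ge\pi+1$. After repricing the grid, B earns at least
$$21Q\pi-21Q-n_0+\tfrac12+V_0(0)+n_0(\pi+1),$$
which is more.

So A keeps at most the customers at $X$. They cannot be using site 2. In that case $b_X\ge b_O+1$, and the site of B that serves $O$ would win them too. Hence they use site 1 and pay $b_X-20\le1$ each. Firm A earns at most $Q$.

The certificate would thus satisfy $\psi\le Q$ if $G$ is 3-colourable, and $\psi\ge10Q-463Q/60>Q$ otherwise. □

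## 7. Conclusions

On a line, the boundary between easy and hard cases lies between one and two facilities of the leader. In the Euclidean plane, one facility is already strongly hard. For additive approximation of the leader's value on planar networks a different boundary appears, between one and two prices. A single price is enough for an additive scheme with any number of facilities, both in fixed dimension and on networks that exclude a fixed minor.

The schemes are of theoretical interest only, since the exponent of their running time grows very quickly with $1/\varepsilon$. The hardness results for the leader concern its optimal value, and hence algorithms that certify the profit of their plan. Two questions are not settled here. One is whether Theorem 14 also holds for Euclidean distances. The other is whether the volume in Theorem 9 can be replaced, in the plane, by the combined revenue of the two firms.

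## References

Arbib, C., Pınar, M. Ç., & Tonelli, M. (2020). Competitive location and pricing on a line with metric transportation costs. *European Journal of Operational Research, 282*, 188–200.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM, 41*, 153–180.

Balcan, M.-F., Blum, A., Hartline, J. D., & Mansour, Y. (2008). Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences, 74*, 1245–1270.

Besançon, M., Anjos, M. F., & Brotcorne, L. (2024). Robust bilevel optimization for near-optimal lower-level solutions. *Journal of Global Optimization, 90*.

Caprara, A., Carvalho, M., Lodi, A., & Woeginger, G. J. (2014). A study on the computational complexity of the bilevel knapsack problem. *SIAM Journal on Optimization, 24*, 823–838.

Chang, H.-C., Conroy, J., Le, H., Milenković, L., Solomon, S., & Than, C. (2024). Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *Proceedings of SODA*. arXiv:2308.00555.

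Chen, N., Ghosh, A., & Vassilvitskii, S. (2011). Optimal envy-free pricing with metric substitutability. *SIAM Journal on Computing, 40*, 623–645.

Dvořák, Z. (2020). Baker game and polynomial-time approximation schemes. *Proceedings of SODA*. arXiv:1901.01797.

Gan, J., Han, M., Wu, J., & Xu, H. (2023). Robust Stackelberg equilibria. arXiv:2304.14990.

Guruswami, V., Hartline, J. D., Karlin, A. R., Kempe, D., Kenyon, C., & McSherry, F. (2005). On profit-maximizing envy-free pricing. *Proceedings of SODA*, 1164–1173.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM, 32*, 130–136.

Hotelling, H. (1929). Stability in competition. *The Economic Journal, 39*, 41–57.

Loridan, P., & Morgan, J. (1996). Weak via strong Stackelberg problem: New results. *Journal of Global Optimization, 8*, 263–287.

Marx, D. (2007). On the optimality of planar and geometric approximation schemes. *Proceedings of FOCS*, 338–348.

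Panin, A. A., Pashchenko, M. G., & Plyasunov, A. V. (2014). Bilevel competitive facility location and pricing problems. *Automation and Remote Control, 75*, 715–727.

Panin, A. A., & Plyasunov, A. V. (2014). On complexity of bilevel problems of location and pricing. *Diskretnyi Analiz i Issledovanie Operatsii, 21*(5), 54–66.

Serra, D., & ReVelle, C. (1999). Competitive location and pricing on networks. *Geographical Analysis, 31*, 109–129.
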